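# Many Heads at Long Context: A Sharp Length Law for Retrieval and Abstention from a Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

To keep its weight on a matching key, and on its null when no key matches, a softmax head needs a logit margin of about $\log N$. That law concerns the weights of one head. We determine the corresponding law for the answers of $H$ heads, arranged in any number of layers and followed by any decoder. The heads read a fixed memory of $N$ keys with one-hot values. Logits do not depend on position and have scale at most $\tau$, background similarities range over an interval separated from the match, and one uniform head is free.

In exact arithmetic, the longest context on which retrieval and abstention always succeed equals an extremal constant $R$ for exponential sums. The error is at most $H+2$ keys for one layer and polynomial in $H$ and $\tau$ at any depth. We give $\log R$ in closed form up to a logarithmic term. For independent backgrounds with a density bounded below and uniform labels, the threshold is $R^2$ up to polynomial factors. Thus $o(\log N)$ heads need margin $(1+o(1))\log N$ in the worst case and half of that on such random backgrounds, while $\Theta(\log N)$ heads succeed with bounded logits. Under adversarial read errors, bounded logits cost $\Theta(\log N\log\log N)$ bits of precision, and we find the leading constant.

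## 1 Introduction

A network that looks something up has two duties. It must return the value of the matching key when there is one, and report that there is none otherwise. Bruce (2026, Theorem 4) shows that the two compete inside a softmax head with a null. With scores in $[-\tau,\tau]$, no shared null keeps weight $a_*$ on abstention and weight $w_*$ on the match beyond
$$e^{2\tau}(1-a_*)(1-w_*)/w_*$$
background keys.

That bound is sharp, but, as Bruce notes, it limits attention weight and does not limit accuracy. A decoder may recover a match whose weight is tiny. Several heads may cancel one another's background. A later layer may set its query or its gate from what an earlier layer found.

This paper allows all three and finds the length at which they stop helping. Beyond that length, two inputs, one with a match and one without, give every head exactly the same output. Below it, one layer and a linear test are always right. For example, let the match have similarity $1$ and the background lie in $[-1,\frac12]$. One head of scale $\tau$ reaches about $e^{\tau/2}$ keys, while $H\ge 3\tau/4$ heads reach $3^He^{\tau}$, up to polynomial factors.

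**Contributions.** Every result concerns the fixed-memory model of Section 3.

- **The threshold** (Sections 4.1 and 4.2). *Proved; worst-case background, exact arithmetic.* We find the maximal length up to an additive error, and a closed form for its exponent. Depth and nonlinear decoding change it by a factor $1+o(1)$ as $H+\tau\to\infty$.
- **The square law** (Section 4.3). *Proved; independent backgrounds with a density bounded below, uniform labels, exact arithmetic.* Accuracy survives to the square of the worst-case length, up to polynomial factors, and then falls to chance at every depth.
- **The price in precision** (Section 4.4). *Proved; worst-case background, adversarial read errors.* We find the leading term of the precision needed when $1\le\tau=o(\log N)$. At $O(\log N)$ bits, no number of heads avoids a scale of order $\log N$.

**What is not new.** The matched present and absent queries and the one-head weight law are Bruce's. The comparison of exponential sums, the bounds on weighted polynomials and the idea of matching moments are classical. Our contribution is the three laws above. Their converses require matching the moments with exactly $N$ equally weighted keys, against adaptive queries, and in the random case with almost no change of measure.

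## 2 Related work

**Scaling logits with length.** Bounded logits force attention weights to disperse (Veličković et al., 2025; Nakanishi, 2025), and a factor $\log N$ counteracts this (Chiang & Cholak, 2022). The critical scale depends on the upper tail of the scores (Hayase & Karakida, 2026; Bruno et al., 2026). Park (2026) gives thresholds for a planted key's weight, including when the temperature is chosen after the scores are seen. These results describe one head's weights or output. They do not bound what can be decoded from several heads.

**Counting heads.** One-layer lower bounds are known for retrieving several extrema with bounded weights (Yu et al., 2026) and for parity (Hsu & Xu, 2026; Rajaraman et al., 2026). Our task is easy for a single head of large scale, so the question here is the exchange rate between heads and scale. Ye et al. (2025) subtract two attention maps to cancel background, and our constructions are optimized cancellations of that kind.

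**Moments and exponential sums.** Lemma 7 is a form of the Pinkus–Smith comparison (Smith, 1978). Using it for growth and derivative bounds follows Borwein & Erdélyi (1995) and Erdélyi (2006). The duality between Chebyshev polynomials and moment matching is standard in statistics (Wu & Yang, 2019), and moments have been used to detect outliers (Pauwels & Lasserre, 2016). Lemma 8 uses the argument from Markov's $L$-moment problem (Krein & Nudelman, 1977). Moving equally weighted points along a gradient to match moments appears in the construction of designs (Bondarenko et al., 2013). The particular vector field in Lemma 10 is the one behind Malliavin's integration by parts (Nualart, 2006).

## 3 The setting: a head with a null is one read of the memory

**Inputs.** Fix $\theta\in(-1,1)$ and put $I=[-1,\theta]$. An input is a list of $N$ entries $(c_j,y_j)$. Here $c_j$ is the similarity of key $j$ to the query, and $y_j\in\{1,\dots,K\}$ is a label, stored as a one-hot value. The input is *absent* if every $c_j$ lies in $I$. It is *present* if one $c_j$ equals $1$ and the others lie in $I$. The right answer is to abstain in the first case and to return the match's label in the second.

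**Reads.** A read at scale $\lambda\in[-\tau,\tau]$ returns
$$Z_a(\lambda)=\sum_{j:\,y_j=a}e^{\lambda c_j},\qquad a=1,\dots,K.$$
A head with logits $\lambda c_j$ and null weight $z$ outputs $o=Z/(z+\sum_aZ_a)$. Its output is therefore a function of one read, with or without an output gate. Conversely, when $z>0$ the output determines the read, since $Z=zo/(1-\sum_ao_a)$.

**Readers.** A reader is given the label counts $N_a=Z_a(0)$, which one uniform head supplies. It then makes $H\ge1$ reads and answers. Each scale, and the final answer, may be any Borel function of the counts and the earlier reads. A *one-layer* reader fixes its scales in advance. Readers include every stack of layers that attends to the memory with $H$ such heads in total, whatever its nulls, gates and feed-forward maps. We assume $\tau>0$ and call $x=\tau(1-\theta)$ the *margin*.

**The extremal constant.** For a finite multiset $\mu$ of real exponents, let $V(\mu)$ be the span of the functions $c^ke^{\nu c}$, where $\nu\in\mu$ and $k$ is less than the multiplicity of $\nu$. Write $\|f\|=\max_I|f|$ and
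$$E(\mu)=\max\{f(1): f\in V(\mu),\ \|f\|\le1\}.$$
For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_H)$ put
$$R(\boldsymbol\lambda)=\tfrac12\big(1+E(0,\boldsymbol\lambda)\big),\qquad R=R(\tau,\dots,\tau).$$
Logarithms are natural. The letter $C$ denotes an absolute constant, and a subscript shows any dependence.

## 4 The length law for many heads

### 4.1 One threshold at every depth

**Theorem 1 (Threshold).**

*(a) If $N<R$, some one-layer reader is right on every input.*

*(b) If $N\ge R+H+2$, every one-layer reader receives identical data on some present input and some absent input.*

*(c) If $N\ge R+CH^6(1+\tau)^3$, the same holds for every reader.*

*In (b) and (c), all labels may be taken equal.*

*Proof of (a).* The space $V(0,\boldsymbol\lambda)$ varies continuously with $\boldsymbol\lambda$. So there are distinct scales in $(0,\tau)$ with $N<R(\boldsymbol\lambda)$. Take $f\in V(0,\boldsymbol\lambda)$ with $\|f\|\le1$ and $f(1)=2R(\boldsymbol\lambda)-1$. The sum $S_a=\sum_{y_j=a}f(c_j)$ is linear in the counts and the reads. If class $a$ holds no match, then $S_a\le N_a$. If it holds the match, then $S_a\ge f(1)-(N_a-1)>N_a$, because $N_a<R(\boldsymbol\lambda)$. □

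The remaining proofs are in Appendix A. For one head,
$$R=\frac{e^{\tau}-e^{-\tau}}{e^{\tau\theta}-e^{-\tau}}\sim e^{x}\qquad(\tau\to\infty).$$
The exponential of the margin, which limits the weights in Bruce's theorem, therefore limits the worst-case answers as well.

Theorem 1 also holds when the keys lie in a Euclidean unit ball, $c_j=\langle q,k_j\rangle$ for a unit query $q$, and each head may use any query vector of norm at most $\tau$. Part (a) uses the vectors $\lambda_hq$, and the converses use the keys $c_jq$.

**Corollary 2 (Abstention costs a factor of two).** *Let $K\ge2$, and suppose a match is promised. Its label can always be retrieved if $N<2R$. No reader always retrieves it if $N\ge2R+CH^6(1+\tau)^3$.*

### 4.2 The exchange rate between heads and scale

Put $g_\theta=\operatorname{arccosh}\frac{3-\theta}{1+\theta}$ and
$$\Phi(H)=\inf_{g\ge g_\theta}\big[Hg+x\coth(g/2)\big].$$
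Minimizing gives
$$\Phi(H)=\begin{cases}\sqrt{x^2+2Hx}+H\operatorname{arccosh}(1+x/H),&H\le\tau(1+\theta)/2,\\[2pt] Hg_\theta+\tau\sqrt{2(1-\theta)},&H\ge\tau(1+\theta)/2.\end{cases}$$

**Theorem 3 (Closed form).** *For all $H\ge1$ and $\tau>0$,*
$$\frac{e^{\Phi(H)}}{C_\theta\sqrt H\,(1+\tau)}\le R\le e^{\Phi(H)}.$$

Since $\Phi(H)\ge Hg_\theta+x$, the additive errors in Theorem 1 are $o(R)$ as $H+\tau\to\infty$ with $\theta$ fixed.

The formula has three regimes. For $H\ll x$ it is about $x+H\log(2ex/H)$, and the margin dominates. For $x\ll H\le\tau(1+\theta)/2$, a range that exists when the gap $1-\theta$ is small, it is about $\sqrt{8Hx}$. Past that range, each further head adds $g_\theta$.

### 4.3 Random backgrounds square the length

Draw the similarities independently from a law $P$ on $I$ that is known to the reader. Draw the labels uniformly, independently of each other and of the similarities. This gives the absent input. For the present input, set the similarity of one uniformly chosen entry to $1$.

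**Theorem 4 (Square law).**

*(a) For every $P$, some one-layer reader errs with probability at most $2N/(R-1)^2$ on each kind of input.*

*(b) Suppose $P\ge\kappa\,\mathrm{Unif}(I)$ with $\kappa>0$. Let $\delta>0$ and*
$$N\ge C_\delta\,(K/\kappa)\,H^{16}(1+\tau)^8R^2.$$
*Then every reader's probabilities of abstaining on present and absent inputs differ by at most $\delta$. Its probability of retrieving the match's label is at most $1/K+\delta$.*

Bruce (2026, Section 5.3) measured accuracy onsets that grow like the $2.14$th power of the exponentiated logit gap, where the weight law gives the first power. Theorem 4 gives the second power. The two settings differ, so the agreement is only suggestive.

**Corollary 5 (Two ways to pay).** *Fix $\theta$ and let $N\to\infty$. In the worst case:*

- *with $H=o(\log N)$ heads, the least sufficient margin is $(1+o(1))\log N$;*
- *with scale $\tau=o(\log N)$, the least sufficient number of heads is $(1+o(1))\log N/g_\theta$.*

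*Both leading constants are halved on the random inputs of Theorem 4(b), for fixed $K$, fixed $P$ and any fixed error probability in $(0,\frac12)$.*

*Proof.* It suffices to consider $H,\tau=O(\log N)$, where all polynomial factors are $N^{o(1)}$. For every fixed $g\ge g_\theta$,
$$Hg_\theta+x\le\Phi(H)\le Hg+x\coth(g/2).$$
Take $g$ large for the first claim and $g=g_\theta$ for the second, and apply Theorems 1, 3 and 4. □

### 4.4 Heads replace scale only at high precision

A reader *works at precision $b$* if it is right on every input even when an adversary changes each coordinate of each read by up to $e^{-b}\sum_aZ_a(\lambda)$. The counts remain exact. Let $b_*$ be the infimum of the workable $b$ over readers with any finite number of reads.

**Theorem 6 (Precision).** *If $\theta$ is fixed and $1\le\tau=o(\log N)$, then*
$$b_*=(1+o(1))\,\frac{\log N}{g_\theta}\,\log\frac{\log N}{\tau}.$$
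*One layer of $(1+o(1))\log N/g_\theta$ heads attains this.*

In particular, $b=O(\log N)$ forces $\tau=\Omega(\log N)$, whatever the number of heads and layers. Otherwise the theorem would apply along a subsequence, with $\max(\tau,1)$ in place of $\tau$.

## 5 Consequences and limits

**When the log-$N$ law binds.** In this model, success on every input at scale $o(\log N)$ needs both $\Omega(\log N)$ heads and $\omega(\log N)$ bits. One construction meets both requirements with the optimal leading terms. Gates computed from earlier layers do not change these conclusions.

**Limits.** We do not cover self-attention that rewrites the keys, position-dependent logits, values that encode the similarity, sigmoid attention or heads that read a maximum. The converses use a continuum of similarities, and they need not hold for a finite vocabulary. The gap $\theta<1$ excludes backgrounds that come arbitrarily close to the match. The polynomials in Theorems 1(c) and 4(b) are not optimized and are large at practical sizes. We make no claim about what training finds.

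## A Proofs

### A.1 Exponential sums

Let $\mu$ have $n+1$ elements. We use three standard facts (Borwein & Erdélyi, 1995, Chapter 3).

1. A nonzero $f\in V(\mu)$ has at most $n$ real zeros, counted with multiplicity. If the exponents are distinct and $f$ has $n$ zeros, then its coefficients, ordered by exponent, are nonzero and alternate in sign (Descartes' rule).
2. $V(\mu)$ is the solution space of $\prod_{\nu\in\mu}(d/dc-\nu)f=0$. It is closed under differentiation, and the basis fixed by initial values depends smoothly on $\mu$. Differentiation maps $V(0,\boldsymbol\lambda)$ onto $V(\boldsymbol\lambda)$.
3. There are $T\in V(\mu)$ and *extremal nodes* $t_0<\dots<t_n$ in $I$ with $\|T\|=1$ and $T(t_i)=(-1)^{n-i}$ (Chebyshev alternation).

For any nodes $t_0<\dots<t_n$, let $L_i^\mu\in V(\mu)$ satisfy $L_i^\mu(t_j)=\delta_{ij}$. By fact 1, its zeros are simple and are exactly the other nodes. It therefore has sign $(-1)^{n-i}$ on $(t_n,\infty)$.

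**Lemma 7 (Comparison).** *For $z>t_n$, the number $|L_i^\mu(z)|$ is nondecreasing in each exponent.*

*Proof.* Let $\mu'$ be obtained by raising one exponent $\nu$ to $\nu'$. By continuity, we may assume that all $n+2$ exponents involved are distinct.

The coefficients of $L_i^{\mu'}$ alternate. The difference $Q=L_i^{\mu'}-L_i^\mu$ has the same nonzero coefficient at $\nu'$ and vanishes at all $n+1$ nodes, so its coefficients alternate too. The functions $Q$ and $L_i^{\mu'}$ have the same exponents above $\nu'$, so their leading coefficients have the same sign. Neither vanishes on $(t_n,\infty)$. Hence $Q(z)$ has the common sign of $L_i^{\mu'}(z)$ and $L_i^\mu(z)$. □

For any nodes in $I$, interpolation gives $E(\mu)\le\sum_i|L_i^\mu(1)|$. At extremal nodes, $T$ gives equality. So $E(\mu)$ is the minimum of this sum over the nodes, and it is nondecreasing in each exponent.

For $\mu=(0,\boldsymbol\lambda)$ write $w_i=L_i^\mu(1)$. Interpolating the constant function gives $\sum_iw_i=1$. At extremal nodes, the positive and negative parts therefore satisfy
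$$\sum_iw_i^+=R(\boldsymbol\lambda),\qquad\sum_iw_i^-=R(\boldsymbol\lambda)-1>0.\tag{1}$$

### A.2 One layer

Call a present list and an absent list of similarities *$\boldsymbol\lambda$-twins* if $\sum_jf(c_j)$ is the same for both, for every $f\in V(0,\boldsymbol\lambda)$. Twins have equal length. With all labels equal, they give identical reads at $\lambda_1,\dots,\lambda_H$.

We first round the weights. For any nodes in $I$, put $W_i=w_0+\dots+w_i$, $W_{-1}=0$ and $r_i=\lfloor W_i\rfloor-\lfloor W_{i-1}\rfloor$. Then $\sum_ir_i=1$, and each $r_i$ is $\lfloor w_i\rfloor$ or $\lceil w_i\rceil$. Let $u=W_i-\lfloor W_i\rfloor$ on $[t_i,t_{i+1})$, and $u=0$ elsewhere. Then $0\le u\le1$, and summation by parts gives
$$f(1)+\int_Iuf'=\sum_ir_if(t_i)\qquad\text{for all }f\in V(0,\boldsymbol\lambda).\tag{2}$$

**Lemma 8 (Twins).** *For every $\boldsymbol\lambda\in\mathbb R^H$ and every $N\ge R(\boldsymbol\lambda)+H+2$, there are $\boldsymbol\lambda$-twins of length $N$.*

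*Proof.* Use the extremal nodes of $V(0,\boldsymbol\lambda)$. Complete a basis of $V(\boldsymbol\lambda)$ to a basis of $V(0,\boldsymbol\lambda)$ by one function $\chi$. As $\tilde u$ ranges over measurable functions $I\to[0,1]$, its integrals against this basis form a compact convex subset of $\mathbb R^{H+1}$.

Among the $\tilde u$ whose first $H$ integrals equal those of $u$, choose one that maximizes $\int\tilde u\chi$. It gives a boundary point of the set. A supporting hyperplane there supplies a nonzero $p\in V(0,\boldsymbol\lambda)$ such that $\tilde u$ maximizes $\int\tilde up$ over all measurable functions $I\to[0,1]$. Thus $\tilde u=\mathbf 1_{\{p>0\}}$ almost everywhere.

Since $p$ has at most $H$ zeros, $\tilde u$ is almost everywhere the indicator of at most $\lfloor H/2\rfloor+1$ intervals $[\alpha_k,\beta_k]$. Substituting it for $u$ in (2) gives
$$f(1)+\sum_kf(\beta_k)+\sum_ir_i^-f(t_i)=\sum_kf(\alpha_k)+\sum_ir_i^+f(t_i).$$
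The two sides describe twins. Exactly $\lfloor H/2\rfloor+1$ of the $w_i$ are positive, so by (1) their length is less than $R(\boldsymbol\lambda)+H+2$. Pad both with copies of $\theta$. □

Since $R(\boldsymbol\lambda)\le R$ on $[-\tau,\tau]^H$, this proves Theorem 1(b).

### A.3 Any depth

Against adaptive reads, one list must be fixed before the scales are known. We include in it a well-spread set of keys and move them slightly afterwards.

In this subsection and in the proof of Theorem 4(b), we rescale $I$ affinely to $[0,1]$, and write $c_*$ for the rescaled match. The rescaled exponents lie in $[-2\tau,2\tau]$. We keep the names of the spaces and put $\Lambda=12H^2(1+\tau)$.

**Lemma 9 (Derivative bound).** *For $\boldsymbol\lambda\in[-\tau,\tau]^H$ and $\psi\in V(\boldsymbol\lambda)$, we have $\|\psi'\|\le\Lambda\|\psi\|$.*

*Proof.* The case $H=1$ is immediate. Otherwise let $m=H-1$ and $h=1/(2\tau+2)$. By reflection, it suffices to bound $\psi'(z)$ for $z\ge\frac12$.

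Take as nodes the extreme points of the Chebyshev polynomial $T_m$, mapped to $[z-h,z]$. Their Lagrange polynomials $p_i$ satisfy $\sum_i|p_i'(z)|=(2/h)T_m'(1)=2m^2/h$. When all exponents equal $\nu$, the Lagrange functions are $e^{\nu(t-t_i)}p_i(t)$.

Apply Lemma 7 with $\nu=\pm2\tau$ at $t>z$, and let $t\downarrow z$. This gives $|L_i'(z)|\le e|p_i'(z)|$ for $i<m$, and $|L_m'(z)|\le|p_m'(z)|+2\tau$. Hence
$$|\psi'(z)|\le(2\tau+2em^2/h)\|\psi\|\le\Lambda\|\psi\|.\qquad\square$$

For $X\in(0,1)^M$, define the discrepancy
$$D(X)=\sup_{t\in[0,1]}\big|M^{-1}\#\{j:X_j\le t\}-t\big|.$$
Moving each coordinate by at most $\epsilon$ changes $D$ by at most $\epsilon$.

**Lemma 10 (Moving the background).** *Let $\boldsymbol\lambda\in[-\tau,\tau]^H$, and let $v$ be a linear functional on $V(\boldsymbol\lambda)$ with $|v(\psi)|\le A\|\psi\|$, where $A\ge1$. Suppose*
$$d+128\Lambda^2A/M<1/(16\Lambda),$$
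*and put $U=\{X\in(0,1)^M:D(X)<d\}$. There is a smooth injection $\Psi_{\boldsymbol\lambda}:U\to(0,1)^M$ such that $Y=\Psi_{\boldsymbol\lambda}(X)$ satisfies*
$$\sum_jf(Y_j)-\sum_jf(X_j)=v(f')\qquad\text{for all }f\in V(0,\boldsymbol\lambda).$$
*Its Jacobian satisfies*
$$|\log\det\nabla\Psi_{\boldsymbol\lambda}|\le C(\Lambda^4Ad+\Lambda^6A^2/M).$$
*If $v$ is integration over a fixed interval and the hypotheses hold for every $\boldsymbol\lambda$, then $\Psi_{\boldsymbol\lambda}(X)$ is jointly continuous in $(\boldsymbol\lambda,X)$.*

*Proof.* Put $\omega(t)=t(1-t)$ and $\langle\psi,\chi\rangle_X=\sum_j(\omega\psi\chi)(X_j)$.

*Sampling.* Suppose $D(X)\le1/(16\Lambda)$. By Lemma 9, $|\psi|\ge\|\psi\|/2$ on a subinterval of $[0,1]$ of length $1/(2\Lambda)$. On its middle half, $\omega\ge1/(16\Lambda)$. That half contains at least $M(1/(4\Lambda)-2D(X))\ge M/(8\Lambda)$ of the points. Hence
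$$\|\psi\|^2\le(B/M)\langle\psi,\psi\rangle_X,\qquad B=512\Lambda^2.\tag{3}$$

*The flow.* For such $X$, define $\psi_X\in V(\boldsymbol\lambda)$ by $\langle\psi_X,\chi\rangle_X=v(\chi)$ for all $\chi\in V(\boldsymbol\lambda)$. Taking $\chi=\psi_X$ and using (3) gives $\|\psi_X\|\le BA/M$.

Let $\Psi_{\boldsymbol\lambda}$ be the time-one map of the smooth system
$$\dot X_j=\omega(X_j)\psi_X(X_j).$$
The factor $\omega$ prevents any coordinate from reaching $0$ or $1$ in finite time. Each coordinate moves by at most $BA/(4M)$, so a trajectory starting in $U$ keeps
$$D\le d+BA/(4M)<1/(16\Lambda).$$
The map is therefore defined and injective on $U$. Along a trajectory,
$$\frac{d}{ds}\sum_jf(X_j)=\langle\psi_X,f'\rangle_X=v(f').$$
Joint continuity follows from fact 2 and the continuous dependence of solutions on parameters.

*The Jacobian.* Let $e_1,\dots,e_H$ be an orthonormal basis of $V(\boldsymbol\lambda)$ for $\langle\cdot,\cdot\rangle_X$. By (3), $\|e_i\|^2\le B/M$. Differentiating the definition of $\psi_X$ in $X_j$ gives $\langle\partial_j\psi_X,\chi\rangle_X=-(\omega\psi_X\chi)'(X_j)$. The divergence of the field is thus
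$$\sum_j(\omega\psi_X)'(X_j)-\sum_{j,i}(\omega e_i)(X_j)\,(\omega\psi_Xe_i)'(X_j).$$

The function $(\omega\psi_X)'$ has integral zero. Integration by parts against the empirical distribution function bounds the first sum in absolute value by
$$MD(X)\|(\omega\psi_X)''\|\le MD(X)(2+2\Lambda+\Lambda^2/4)\|\psi_X\|\le\Lambda^2BA\,D(X).$$
Each of the $MH$ terms in the second sum has absolute value at most $\Lambda\|e_i\|^2\|\psi_X\|$, for a total of at most $H\Lambda B^2A/M$. Insert the bound on $D$ along the trajectory and use $H\le\Lambda$. Liouville's formula gives the claim. □

*Proof of Theorem 1(c).* Fix the extremal nodes $t_i$ of $V(0,\tau,\dots,\tau)$, with weights $w_i^*$. Let $M=\lceil2100\Lambda^3\rceil$, and call the points $(j-\frac12)/M$, $1\le j\le M$, the grid. Lemma 10 applies to the grid with $d=1/M$ and $A=1$.

Form an absent list from the grid, $\lceil w_i^*\rceil$ copies of each $t_i$ with $w_i^*>0$, and arbitrary padding in $I$. By (1), this is possible whenever $N\ge R+H+1+M$. We claim that this one list has a $\boldsymbol\lambda$-twin for every $\boldsymbol\lambda\in[-\tau,\tau]^H$.

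Let $w_i$ be the weights of $V(0,\boldsymbol\lambda)$ at the same nodes. They have the signs of the $w_i^*$, and $|w_i|\le|w_i^*|$ by Lemma 7. So each integer $r_i$ in (2) is zero or has the sign of $w_i^*$, and $|r_i|\le\lceil|w_i^*|\rceil$.

Insert the match, remove $r_i^+$ copies of each $t_i$, and add $r_i^-$ copies. The length is unchanged, and by (2) the sum of $f$ changes by $-\int uf'$. Moving the grid by Lemma 10, with $v(\psi)=\int u\psi$, cancels this change. The claim follows.

Now run the reader on the absent list with all labels equal, and let $\boldsymbol\lambda$ be the scales it chooses. By induction over the reads, it chooses the same scales and receives the same data on the $\boldsymbol\lambda$-twin. □

*Proof of Corollary 2.* If $N<2R$, every class other than a largest one has at most $N/2<R$ entries. Test those classes as in Theorem 1(a), and return the remaining class if none holds the match.

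For the converse, form a present list from the match, the grid, $\lceil|w_i^*|\rceil$ copies of each $t_i$ with $w_i^*<0$, and padding. Reversing the changes above gives it an absent twin for every $\boldsymbol\lambda$. Give this list label 1 and the absent list above label 2, with lengths $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Run the reader, and replace both lists by their twins. The data are unchanged, but the match now has label 2. □

### A.4 The closed form

*Proof of Theorem 3.* Let $E_m$ be the maximum of $f(1)$ over $f=e^{\tau(c-\theta)}p(c)$ with $\deg p\le m$ and $\|f\|\le1$. Inclusion of spaces and monotonicity in the exponents give
$$E_{H-1}\le2R-1\le E_H.$$

*Upper bound.* We use the weighted Bernstein–Walsh argument (Saff & Totik, 1997). Note that $\sinh^2(g_\theta/2)=(1-\theta)/(1+\theta)$. For $g\ge g_\theta$, put
$$\ell=\frac{1-\theta}{\sinh^2(g/2)}\le1+\theta,\qquad c(w)=\theta-\frac\ell2+\frac\ell4\Big(w+\frac1w\Big).$$
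The function $w^mp(c(w))e^{\tau\ell(w-1)/2}$ is entire. On $|w|=1$ we have $c(w)\in I$, and its modulus is $|f(c(w))|\le1$. Since $c(e^{-g})=1$, the maximum principle gives
$$f(1)\le\exp\big(mg+x+\tau\ell(1-e^{-g})/2\big)=\exp\big(mg+x\coth(g/2)\big).$$
Thus $E_m\le e^{\Phi(m)}$, and $R\le e^{\Phi(H)}$.

*Lower bound.* For real $n>0$, let $\Phi_0(n)=\min_{g>0}[ng+x\coth(g/2)]$. The minimizer satisfies $\sinh^2(g/2)=x/(2n)$. It is at least $g_\theta$ exactly when $n\le n_0:=\tau(1+\theta)/2$.

For an integer $n\ge1$, the Laguerre polynomial $\mathcal L_n(y)=\sum_k\binom nk(-y)^k/k!$ satisfies $e^{-y/2}|\mathcal L_n(y)|\le1$ for $y\ge0$ (Szegő, 1975, §7.21). So
$$f_n(c)=e^{\tau(c-\theta)}\mathcal L_n\big(2\tau(\theta-c)\big)$$
has $\|f_n\|\le1$.

Let $g$ be the minimizer for $n$, and put $\rho=1-e^{-g}$. Then $2x=n\rho^2/(1-\rho)$ and $x+n\rho=x\coth(g/2)$. For independent $\xi\sim\mathrm{Bin}(n,\rho)$ and $\zeta\sim\mathrm{Poisson}(n\rho)$, these identities give
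$$f_n(1)=e^x\sum_k\binom nk\frac{(2x)^k}{k!}=e^{\Phi_0(n)}\,\mathbb P(\xi=\zeta).$$

The variable $n-\xi+\zeta$ has mean $n$ and variance at most $2n$. A sum of independent Bernoulli variables with integer mean has that mean as a mode (Darroch, 1964). Approximating $\zeta$ by binomials of the same mean shows that $n$ is a mode here too. Chebyshev's inequality then gives
$$\mathbb P(\xi=\zeta)\ge\frac{3/4}{4\sqrt{2n}+1}\ge\frac1{9\sqrt n}.$$

If $1\le m\le n_0$, use $f_m$, for which $\Phi_0(m)=\Phi(m)$. If $m>n_0$, take $n=\lceil n_0\rceil$ and multiply $f_n$ by the Chebyshev polynomial of degree $m-n$ for $I$. That polynomial is at least $e^{(m-n)g_\theta}/2$ at $1$. Also $\Phi_0(n)\ge\Phi_0(n_0)=n_0g_\theta+x\coth(g_\theta/2)$. In both cases,
$$E_m\ge e^{\Phi(m)-g_\theta}/(18\sqrt m).$$
For $m=0$ we have $E_0=e^x=e^{\Phi(0)}$.

Finally, let $G=g_\theta+\log(2+2x)$, so that $x\coth(G/2)\le x+1$. Replacing $g$ by $\min(g,G)$ in the definition of $\Phi$ shows that $\Phi(H)\le\Phi(H-1)+G+1$. Combine this with $R\ge E_{H-1}/2$. □

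### A.5 The square law

*Proof of Theorem 4(a).* Choose distinct scales in $(0,\tau)$ with $(R(\boldsymbol\lambda)-1)^2\ge(R-1)^2/2$, and take $f$ and $S_a$ as in Theorem 1(a). Return a label $a$ with $S_a-N_a\mathbb E_Pf\ge R(\boldsymbol\lambda)-1$, and abstain if there is none.

A match contributes at least $2(R(\boldsymbol\lambda)-1)$ to its class. An error therefore requires the centred background sum of some class to reach $R(\boldsymbol\lambda)-1$ in absolute value. Given the labels and the match's position, the variances of these sums total at most $N$. Apply Chebyshev's inequality and a union bound. □

*Proof of Theorem 4(b).* Write $P$ as a mixture with weight $\kappa$ on the uniform law. Let $J$ be the entry that is replaced in the present input. Call an entry $j\ne J$ *free* if it has label $y_J$ and was drawn from the uniform component. The number $M$ of free entries has law $\mathrm{Bin}(N-1,\kappa/K)$.

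Condition on everything except the free similarities. After rescaling, these form a uniform point of $(0,1)^M$. We write $|\cdot|$ for Lebesgue measure on this cube.

*Fixed scales.* Let $v(\psi)=\int_{c_J}^{c_*}\psi$, where $c_J\in I$ is the similarity before replacement. For $f\in V(0,\boldsymbol\lambda)$, interpolation at extremal nodes gives
$$|v(f')|=\Big|\sum_iw_i\big(f(t_i)-f(c_J)\big)\Big|\le2R\|f'\|.$$
Put $A=2R$, $\eta=\Lambda^4A/\sqrt M$ and $d=(\eta M)^{-1/2}$, and suppose that $\eta\le1$. Since $\Lambda\ge12$,
$$d+128\Lambda^2A/M\le\Lambda^{-4}+128\Lambda^{-6}<1/(16\Lambda).$$
So Lemma 10 applies for every $\boldsymbol\lambda$, with the same set $U$ and with log-Jacobian bounded in absolute value by $\gamma=C\sqrt\eta$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(D\ge d)\le2e^{-2Md^2}$ (Massart, 1990), gives $|U^c|\le2e^{-2/\eta}$.

By the choice of $v$, the present input with free part $X$ and the absent input with free part $\Psi_{\boldsymbol\lambda}(X)$ give identical reads at $\lambda_1,\dots,\lambda_H$.

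*Adaptive scales.* Let $\mathcal T^1_k(X)$ and $\mathcal T^0_k(X)$ be the results of the first $k$ reads on the present and absent inputs with free part $X$. On the present input, the reader chooses $\lambda_k(X)=\pi_k(\mathcal T^1_{k-1}(X))$ for a Borel map $\pi_k$. For $\boldsymbol\nu\in[-\tau,\tau]^{H-k}$, define on $U$
$$F_{k,\boldsymbol\nu}(X)=\Psi_{(\lambda_1(X),\dots,\lambda_k(X),\boldsymbol\nu)}(X).$$
Induction over the reads gives
$$\mathcal T^0_k(F_{k,\boldsymbol\nu}(X))=\mathcal T^1_k(X).\tag{4}$$
We claim that, for all $k$, all $\boldsymbol\nu$ and all Borel sets $S$,
$$|F_{k,\boldsymbol\nu}^{-1}(S)|\le e^\gamma|S|.\tag{5}$$

For $k=0$, this is the change-of-variables formula. Assume it for $k-1$. Round $\pi_k$ to a map $\pi^{(n)}$ with values in a finite grid of mesh at most $1/n$ in $[-\tau,\tau]$. Define $F^{(n)}$ like $F_{k,\boldsymbol\nu}$, with the $k$th scale rounded in this way.

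The sets $S_s=\{Y\in S:\pi^{(n)}(\mathcal T^0_{k-1}(Y))=s\}$, indexed by the grid values $s$, partition $S$. Suppose the rounded scale at $X$ is $s$ and $F^{(n)}(X)\in S$. Then $F^{(n)}(X)=F_{k-1,(s,\boldsymbol\nu)}(X)$, and (4) for $k-1$ places this point in $S_s$. Hence
$$|(F^{(n)})^{-1}(S)|\le\sum_s|F_{k-1,(s,\boldsymbol\nu)}^{-1}(S_s)|\le e^\gamma|S|.$$
Continuity in the scales gives $F^{(n)}\to F_{k,\boldsymbol\nu}$ pointwise. Fatou's lemma gives (5) for open $S$, and outer regularity extends it to Borel sets.

*Conclusion.* By (4) and (5) at $k=H$, the conditional probability of any set of answers on the present input exceeds its conditional probability on the absent input by at most
$$2e^{-2/\eta}+e^{C\sqrt\eta}-1.$$
Taking complements gives the same bound in the other direction.

With probability at least $1-4/\mathbb EM$, we have $M\ge\mathbb EM/2$. On that event, the hypothesis on $N$ gives $\eta\le CC_\delta^{-1/2}$. For large $C_\delta$, averaging over the conditioning therefore bounds the difference by $\delta/2$. This holds both for abstaining and for answering $y_J$, since $y_J$ was fixed by the conditioning.

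On the absent input, $J$ is independent of the list. So the reader answers $y_J$ with probability at most
$$\mathbb E\max_a\frac{N_a}N\le\frac1K+\Big(\sum_a\operatorname{Var}\frac{N_a}N\Big)^{1/2}\le\frac1K+N^{-1/2}.$$
The last term is at most $\delta/2$ for large $C_\delta$. □

### A.6 Precision

*Proof of Theorem 6.* For the lower bound, let $k=\lfloor\log(N/2)/g_\theta\rfloor$, and apply Lemma 8 with $k$ zero exponents. The space is that of polynomials of degree at most $k$, and $R(0,\dots,0)=(1+\cosh kg_\theta)/2\le N/2$. For large $N$, we obtain a present list and an absent list of length $N$ with the same power sums through degree $k$. Give all entries one label.

By Taylor's theorem, their reads at any $|\lambda|\le\tau$ differ by at most $2Ne^\tau\tau^{k+1}/(k+1)!$. Each read is at least $Ne^{-\tau}$. Using $(k+1)!\ge((k+1)/e)^{k+1}$, the adversary can report the absent list's reads on both inputs unless
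$$b>(k+1)\log\frac{k+1}{e\tau}-2\tau-\log2.$$

For the upper bound, let $m=\lceil\log(16N)/g_\theta\rceil$ and $s=\tau/m$, which is at most $1$ for large $N$. Put
$$\varphi(c)=\frac{2e^{sc}-e^{s\theta}-e^{-s}}{e^{s\theta}-e^{-s}},\qquad f(c)=T_m(\varphi(c))=\sum_{h=0}^m\alpha_he^{hsc}.$$
The map $\varphi$ sends $I$ onto $[-1,1]$, and convexity gives $\varphi(1)\ge\cosh g_\theta$. So $\|f\|\le1$ and $f(1)\ge8N$. A class sum $S_a$ is then at most $N$ without the match and at least $7N$ with it.

The absolute coefficients of $T_m$ sum to at most $3^m$, so $\sum_h|\alpha_h|\le(C_\theta/s)^m$. Reads at $s,2s,\dots,ms$ therefore determine each $S_a$ to within $e^{-b}Ne^\tau(C_\theta/s)^m$. Thresholding at $4N$ succeeds once
$$b\ge\tau+m\log(C_\theta m/\tau).$$
Because $\tau=o(\log N)$, both bounds have the stated leading term. □
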